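# A Strongly Polynomial Algorithm for Economic Lot-Sizing with Bounded Inventory, Lost-Sales and Concave Storage Costs

Claude

*Autonomous unpublished manuscript*

We study single-item lot-sizing over $T$ periods with storage capacities and linear lost-sales costs, when production and storage costs are arbitrary concave functions. To our knowledge, polynomial algorithms were known only for linear storage costs. We count one step for each arithmetic operation or cost evaluation. For uncapacitated production we solve the problem in $O(T^4\log T)$ steps, and in $O(T^3\log T\log D)$ steps if demands and capacities are integers and total demand is at most $D$. Any algorithm that knows the storage costs only through their values needs $\Omega(T^3)$ evaluations, even for $D\le T^2$. The same bounds hold under arbitrary production capacities if production costs are linear. With setup costs, however, a constant production capacity makes the problem NP-hard, even for unlimited storage and two-piece storage costs.

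Keywords: Economic lot-sizing; Lost-sales; Concave storage costs; Algorithms; Complexity

## 1. Introduction

In the *economic lot-sizing problem with bounded inventory and lost-sales* (ELSP-BL), a firm with a limited warehouse decides when to produce and which demands to serve. Hwang and Van den Heuvel (2009) solved it in $O(T^4)$ time for concave production costs and linear storage costs; see also Hwang et al. (2013). They closed with three questions, concerning concave storage costs, production capacities, and bounds on end-of-period stock. For the first, they observed that their notion of *relative profitability* would have to be generalized.

The obstacle is the following. With linear storage costs, demands can be ranked by selling price net of holding cost. Between two periods in which the warehouse is empty or full, an optimal schedule serves the top of this ranking. With economies of scale in storage, serving one late demand makes it cheaper to serve the others, and no fixed ranking exists. One must then choose a subset of demands of unequal sizes, under capacity constraints and a concave objective. Extreme solutions can have exponentially many inventory levels, just as in the NP-hard lot-sizing problem with time-varying production capacities.

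We show that the problem is nevertheless solvable in strongly polynomial time. The key is to rank partial schedules instead of demands. A partial schedule need only be continued both by serving and by losing the next demand if it passes two marginal-cost tests. The sets of demands lost by the schedules that pass both tests are nested, in the sense of Lemma 3. Hence only $O(T)$ schedules branch in each period.

Our model includes bounds on end-of-period stock, and we also determine the effect of production capacities. Table 1 lists the results; its last column is new.

**Table 1. Complexity of lot-sizing with bounded inventory and lost-sales**

| Production | Linear storage costs | Concave storage costs |
|---|---|---|
| Uncapacitated, concave costs | $O(T^4)$ [a] | $O(T^4\log T)$; $O(T^3\log T\log D)$ [b]; $\Omega(T^3)$ [c] |
| Arbitrary capacities, linear costs | Linear program | The same three bounds |
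| Constant capacity, fixed-charge costs | Polynomial for unlimited storage [d] | NP-hard, even for unlimited storage |

[a] Hwang and Van den Heuvel (2009). [b] Integer demands and capacities, total demand at most $D$. [c] Storage costs accessed by evaluation. [d] Geunes et al. (2006).

Section 2 discusses earlier work and Section 3 sets up the model. The strongly polynomial algorithm is in Section 4. The faster algorithm for integer quantities and the lower bound are in Section 5. Section 6 treats production capacities, and Section 7 lists remaining questions.

## 2. Literature Review

**Lot-Sizing with Bounded Inventory or Lost-Sales.** Love (1973) added inventory bounds to the model of Wagner and Whitin (1958). Without lost-sales, concave production and storage costs can be handled in $O(T^2)$ time (Hwang and Van den Heuvel 2012). The polynomial algorithms for lost-sales of Loparic et al. (2001), Aksen et al. (2003) and Hwang and Van den Heuvel (2009) assume linear storage costs.

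**Lot-Sizing with Production Capacities.** A lost sale acts as a supply whose capacity is the demand of its period, so capacitated models are closely related. With concave costs, a constant capacity is tractable (Florian and Klein 1971) and time-varying capacities are NP-hard (Florian et al. 1980). Kırca (1990) builds candidate inventory levels forward and backward from regeneration periods, as we do in Section 4.3, but such sets can be exponentially large. They have polynomial size for a fixed number of time-invariant production breakpoints (Koca et al. 2014, Papadopoulos 2026), and more generally for capacities of bounded additive dimension (Mehiri et al. 2026). We assume no arithmetic structure, and use the costs to discard levels.

**Nonconvex Problems on a Chain.** The closest algorithmic work we know is that of Hashimoto et al. (2006) on service times along a vehicle route. Their dynamic program handles nonconvex piecewise linear costs on the variables and convex piecewise linear costs on consecutive differences. Kolmogorov et al. (2016) give a related result for total variation. These running times grow with the number of linear pieces. They give no bound for general concave functions, and they do not cover concave production costs.

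We use three standard tools: the structure of extreme flows (Zangwill 1968), uncrossing by componentwise minima (Topkis 1978), and a stack method for lower envelopes (Galil and Giancarlo 1989). The counting in Lemma 3 is in the spirit of forbidden-pattern arguments for pseudolines (see Keszegh and Pálvölgyi 2019).

## 3. Problem Formulation and Optimality

For $t=1,\dots,T$ we use the following notation:

- $d_t\ge0$ is the demand, $d_{s,t}=d_s+\dots+d_t$, and $b_t$ is the unit lost-sales cost;
- $u_t,\bar u_t\in[0,\infty]$ are the storage capacities before and after demand is served;
- $x_t,y_t,I_t$ are the production, the lost-sales and the final inventory;
- $p_t$ and $h_t$ are the production and storage costs. They are finite and concave on $[0,\infty)$, with $p_t(0)=0$. Fixed charges are allowed in both.

The ELSP-BL with concave storage costs is

$$\text{Min }\sum_{t=1}^T\big(p_t(x_t)+b_ty_t+h_t(I_t)\big)\tag{1}$$

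subject to, for $t=1,\dots,T$,

$$I_{t-1}+x_t+y_t=d_t+I_t,\tag{2}$$

$$I_{t-1}+x_t\le u_t,\qquad I_t\le\bar u_t,\tag{3}$$

$$0\le y_t\le d_t,\qquad x_t\ge0,\qquad I_t\ge0,\tag{4}$$

$$I_0=I_T=0.\tag{5}$$

A *step* is an arithmetic operation, a comparison or one evaluation of a cost function. In Section 5 it may also be an integer halving. Derivatives are never needed.

The constraints describe a bounded network flow polytope. Some extreme point is optimal, and all extreme points are integer when demands and capacities are. Multiplying (2) by $t$ and summing shows that every schedule satisfies

$$\sum_t(tx_t+ty_t+I_t)=\sum_t td_t.\tag{6}$$

We may therefore use negative marginal costs when constructing instances. Adding a large multiple of the left side of (6) makes them nonnegative over the feasible range and leaves the optimal schedules unchanged.

**Example 1.** Let $d_1=d_2=2$, $b_1=2$ and $b_2=5$. Production is free in period 1 and prohibitively expensive in period 2. Carrying any positive stock costs 4. If $u_1=1$, it is optimal to sell one unit in period 1 and lose $d_2$. If $u_1=2$, it is optimal to lose $d_1$ and fulfill $d_2$. Thus the costs alone do not say which demand is more profitable.

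It is convenient to work with a more general *chain problem* on stages $0,1,\dots,n$. Stage $j$ has a finite set $B_j$ of *breakpoints*, with smallest element $L_j$ and largest element $U_j$. The set $B_0$ is a singleton. The level cost $f_j:[L_j,U_j]\to\mathbb R$ is concave on each closed interval between consecutive breakpoints, and $f_0=0$. We call these intervals *pieces*.

A *path* to stage $j$ is a sequence of levels $X_0,\dots,X_j$ with $X_k\in[L_k,U_k]$. Its increments $\Delta_k=X_k-X_{k-1}$ are restricted by the type of stage $k$:

- at a *linear stage*, $0\le\Delta_k\le c_k$, at no cost;
- at a *production stage*, $\Delta_k\ge0$, at a concave cost $q_k(\Delta_k)$ with $q_k(0)=0$.

The cost of a path is the sum of its level and production costs. We seek a cheapest path to a given breakpoint of stage $n$. A breakpoint other than $L_j$ and $U_j$ is *interior*. Let $\kappa$ be one plus the total number of interior breakpoints, so that there are at most $2n+\kappa$ breakpoints in all.

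To obtain (1)–(5), put $X_0=0$, $\Delta_{2t-1}=x_t$ and $\Delta_{2t}=y_t$, with $q_{2t-1}=p_t$ and $c_{2t}=d_t$. The ranges and level costs are

$$d_{1,t-1}\le X_{2t-1}\le\min\{d_{1,t-1}+u_t,\ d_{1,T}\},\qquad f_{2t-1}(X)=-b_tX,$$

$$d_{1,t}\le X_{2t}\le\min\{d_{1,t}+\bar u_t,\ d_{1,T}\},\qquad f_{2t}(X)=b_tX+h_t(X-d_{1,t}).$$

Hence the ELSP-BL is a chain problem with $n=2T$ and $\kappa=1$.

A linear stage with $c_k>0$ is a *choice stage*. An increment is *tight* if it is zero, or if it equals $c_k$ at a linear stage. Otherwise it is *free*.

Let $V_j(X)$ be the least cost of a path to level $X$ at stage $j$, or $\infty$ if there is none. Costs are lower semicontinuous, so for a reachable level the cheapest paths form a nonempty compact set. Among them, the *canonical path* is the one with the smallest $X_{j-1}$, then the smallest $X_{j-2}$, and so on. Every prefix of a canonical path is canonical.

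**Property 1.** Let $X_0,\dots,X_j$ be canonical and let $1\le i<k\le j$. Suppose that none of $X_i,\dots,X_{k-1}$ is a breakpoint. Let $g(\varepsilon)$ be the change in cost when $\varepsilon$ is added to these levels.

(a) If the result is a path, then $g(\varepsilon)\ge0$, with strict inequality when $\varepsilon<0$.

(b) The increments $\Delta_i$ and $\Delta_k$ are not both free.

*Proof.* Part (a) follows from the definition of a canonical path. If both increments were free, small shifts in both directions would be feasible and $g$ would be concave near $0$. Then $g(\varepsilon)+g(-\varepsilon)\le0$, contrary to (a). □

## 4. Lot-Sizing with Concave Storage Costs: General Case

By Property 1, each level of the canonical optimal path is joined by tight increments to an earlier or a later breakpoint. There can be exponentially many sequences of tight increments. We now construct a polynomial family that contains all those that matter.

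### 4.1 The Labeling Procedure

The procedure takes a set $R$ of reachable breakpoints, including that of stage 0. It needs the value $V_s(\beta)$ of a breakpoint $\beta$ in $R$ only when it arrives at the stage $s$ of $\beta$.

For each stage $j$ it builds a list $A_j$ of *labels*. A label $P$ has a level $X(P)$, a cost $v(P)$, and two numbers $\lambda(P)$ and $\mu(P)$. Each breakpoint $\beta$ in $R$ gives a *root* label at its stage $s$, with

$$X=\beta,\qquad v=V_s(\beta),\qquad\lambda=-\infty,\qquad\mu=+\infty.$$

The list $A_0$ consists of one root. For $j\ge1$ we proceed as follows.

**Step 1.** If $j$ is not a choice stage, every $P\in A_{j-1}$ has one child, at level $X(P)$. At a choice stage:

- $P$ has a *low child*, at level $X(P)$, if $\lambda(P)<0$ and no $Q\in A_{j-1}$ satisfies

$$X(P)-c_j\le X(Q)<X(P),\qquad v(Q)\le v(P);\tag{7}$$

- $P$ has a *high child*, at level $X(P)+c_j$, if $\mu(P)\ge0$ and no $Q\in A_{j-1}$ satisfies

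$$X(P)<X(Q)\le X(P)+c_j,\qquad v(Q)<v(P).\tag{8}$$

**Step 2.** Discard children whose level lies outside $[L_j,U_j]$ or in $B_j$. The list $A_j$ consists of the remaining children and the roots of stage $j$.

**Step 3.** Let $P'$ be a remaining child of $P$, at level $X$. Let $X^-<X<X^+$ be the neighbors of $X$ among the levels of $A_j$ and the points of $B_j$. Define the chord slopes

$$\sigma^-(P')=\frac{f_j(X)-f_j(X^-)}{X-X^-},\qquad\sigma^+(P')=\frac{f_j(X^+)-f_j(X)}{X^+-X}.$$

Set $v(P')=v(P)+f_j(X)$ and

$$\lambda(P')=\sigma^+(P')+\begin{cases}\max\{\lambda(P),0\}&\text{if }P'\text{ is a high child},\\ \lambda(P)&\text{otherwise},\end{cases}$$

$$\mu(P')=\sigma^-(P')+\begin{cases}\min\{\mu(P),0\}&\text{if }P'\text{ is a low child},\\ \mu(P)&\text{otherwise}.\end{cases}$$

Every $v(P)$ is the cost of an actual path to $X(P)$. If $P\in A_j$ descends from a root at stage $s$, we write $P_s,\dots,P_j=P$ for its ancestors. Unrolling Step 3 gives

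$$\lambda(P)=\max_{i:\,P_i\text{ high}}\ \sum_{k=i}^j\sigma^+(P_k),\qquad\mu(P)=\min_{i:\,P_i\text{ low}}\ \sum_{k=i}^j\sigma^-(P_k).\tag{9}$$

### 4.2 Properties of the Labels

Concavity has two consequences. Let $P\in A_k$ be a child at level $X$, and let $\varepsilon>0$ be such that $X\pm\varepsilon$ lie in the piece containing $X$. Then

$$f_k(X-\varepsilon)-f_k(X)\le-\varepsilon\,\sigma^+(P),\qquad f_k(X+\varepsilon)-f_k(X)\le\varepsilon\,\sigma^-(P).\tag{10}$$

Thus $\lambda(P)\ge0$ certifies that some high increment on the way to $P$ can be reduced at no loss. Likewise, $\mu(P)<0$ certifies that some low increment can be raised at a profit.

Next, let $P,Q\in A_k$ be children in the same piece with $X(P)<X(Q)$. The chord to the right of $P$ starts and ends no later than the chord to the left of $Q$. Therefore

$$\sigma^+(P)\ge\sigma^-(Q).\tag{11}$$

The first two lemmas say that lines of descent never cross and that no needed path is lost.

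**Lemma 1.** If $P,Q\in A_{j-1}$ and $X(P)<X(Q)$, every child of $P$ lies strictly below every child of $Q$. In particular, the labels of each list have distinct levels.

*Proof.* Appendix A.

**Lemma 2.** Let $X_0,\dots,X_j$ be canonical, and let $s\le j$ be its last stage at a breakpoint. Suppose that this breakpoint is in $R$ and that $\Delta_{s+1},\dots,\Delta_j$ are tight. Then some $P\in A_j$ has $X(P_k)=X_k$ and $v(P_k)=V_k(X_k)$ for $k=s,\dots,j$.

*Proof.* Appendix A.

Call a label *balanced* if $\lambda(P)<0\le\mu(P)$. All roots are balanced, and only a balanced label can have two children. The next lemma takes the place of relative profitability.

**Lemma 3.** The balanced labels of $A_j$, sorted by level, can be cut into at most $\kappa$ consecutive groups with the following property. Let $P$ precede $Q$ in one group, and let $i\le j$ be a choice stage later than the roots of both. If $P_i$ is a high child, then so is $Q_i$.

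Consequently, $A_j$ has $O(\kappa n)$ balanced labels and $O(\kappa n^2)$ labels in all.

*Proof.* Appendix A.

For the ELSP-BL there is a single group, and a high child corresponds to a lost demand. Of two balanced labels, the one with more stock has therefore lost every demand that the other has lost, over the periods after both roots.

By Lemma 1 the lists are generated in sorted order. Tests (7) and (8) ask for minima over windows whose ends move monotonically, and a double-ended queue finds all of them in linear time. Apart from obtaining the root values, the procedure takes $O(\kappa n^3)$ steps.

### 4.3 An $O(T^4\log T)$ Algorithm

Replace every production stage by a linear stage with $c_k=0$. For each breakpoint $\beta$ of each stage $s$, form two auxiliary chains that start at $\beta$:

- the *forward chain* has stages $s,s+1,\dots,n$;
- the *backward chain* has stages $s,s-1,\dots,0$, with translated levels $X'_k=X_k+c_{k+1}+\dots+c_s$.

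In the backward chain $X'_{k-1}-X'_k=c_k-\Delta_k\in[0,c_k]$, so it is a chain of the same kind. The translation preserves the order of the levels at each stage.

Run the labeling procedure on each auxiliary chain, with its starting point as the only root. Let $G_j$ consist of $B_j$ and all levels generated at stage $j$, translated back where necessary. By Lemma 3,

$$|G_j|=O\big(\kappa n^2(n+\kappa)\big).$$

**Property 2.** The canonical path to a reachable breakpoint of stage $n$ satisfies $X_j\in G_j$ for all $j$.

*Proof.* Appendix A.

It remains to optimize over these sets in the original chain. Let $F_0=0$. For $X\in G_j$, put

$$F_j(X)=f_j(X)+\begin{cases}\min\{F_{j-1}(Y):Y\in G_{j-1},\ X-c_j\le Y\le X\}&\text{at a linear stage},\\ \min\{F_{j-1}(Y)+q_j(X-Y):Y\in G_{j-1},\ Y\le X\}&\text{at a production stage}.\end{cases}$$

After sorting, the first line is another moving-window computation. The second is handled by applying the following known technique to the finite values of $F_{j-1}$.

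**Lemma 4.** Let $q$ be concave on $[0,\infty)$, and let $Y_1<\dots<Y_a$ have finite values $v_1,\dots,v_a$. Let $\Gamma$ be a sorted set of $N$ levels with constant-time access. In $O(a\log(N+1))$ steps, one can cut $\{X\in\Gamma:X\ge Y_1\}$ into at most $2a$ intervals and find, for each interval, an index that attains $\min\{v_i+q(X-Y_i):Y_i\le X\}$ throughout it.

*Proof.* Appendix B.

Each stage thus takes $O(\kappa n^2(n+\kappa)\log(\kappa n))$ steps. Together with Property 2, this proves our main result.

**Theorem 1.** The chain problem can be solved in $O(\kappa n^3(n+\kappa)\log(\kappa n))$ steps. In particular, problem (1)–(5), with arbitrary concave production and storage costs, can be solved in $O(T^4\log T)$ steps.

Every number computed is a signed sum of $O(n)$ input quantities, function values or chord slopes. For rational data, the algorithm is therefore also polynomial in the bit model whenever the costs can be evaluated exactly in polynomial time.

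The theorem also covers backlogging. Allow $I_t<0$, and let $h_t$ be concave on each side of zero. The lower bounds $L_j$ drop to zero for $j<2T$, and each period adds at most one interior breakpoint. This gives $O(T^5\log T)$ steps.

## 5. Lot-Sizing with Concave Storage Costs: Integer Quantities

In this section all $c_j$ and all breakpoints are integers, and the breakpoints lie in $[0,D]$ with $D\ge2$. We replace the many runs of Section 4.3 by one run on the original chain, in which every breakpoint is a root.

The reachable levels of each stage form an interval with integer ends, and one forward pass finds these intervals. We shrink $[L_j,U_j]$ to this interval and make its ends breakpoints. This does not increase $\kappa$, and it makes $V_j$ finite on $[L_j,U_j]$.

### 5.1 Properties from Integer Quantities

By Property 1, a canonical path has at most one free increment between consecutive visits to breakpoints, and at most one after the last visit. Tight increments are integers. Hence the canonical path to an integer level is integer, and we may restrict attention to integer levels.

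Call an integer $Y\in[L_j,U_j]\setminus B_j$ a *valley* of $V_j$ if

$$V_j(Y-1)>V_j(Y)\le V_j(Y+1).$$

**Property 3.** If $R$ contains all breakpoints, every valley of $V_j$ is the level of a balanced label of $A_j$.

*Proof.* Appendix A.

Although $V_j$ need be neither convex nor concave, it thus has only $O(\kappa n)$ valleys.

### 5.2 An $O(T^3\log T\log D)$ Algorithm

For each stage $j$ we build a table. In $O(\log(\kappa n))$ steps, the table reduces the evaluation of $V_j$ at an integer to at most one evaluation of $V_{j-1}$. A complete evaluation then takes $O(n\log(\kappa n))$ steps.

At stage $j$ we first build the table, using $A_{j-1}$ and the earlier tables. We then evaluate $V_j$ on $B_j$, and finally construct $A_j$. At a linear stage with $c_j=0$, simply $V_j=f_j+V_{j-1}$. Two cases remain.

*Case 1. $j$ is a production stage.* We have

$$V_j(X)=f_j(X)+\min\Big\{V_{j-1}(X),\ \min_{P\in A_{j-1}:\,X(P)\le X}\big[v(P)+q_j(X-X(P))\big]\Big\}.\tag{12}$$

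Indeed, each finite candidate on the right is the cost of a path. If the canonical path to $X$ has $\Delta_j=0$, it gives the first candidate. Otherwise $\Delta_j$ is free. By Property 1, its prefix to stage $j-1$ then has only tight increments after its last breakpoint, and Lemma 2 supplies the required label.

Lemma 4, with $\Gamma$ the integers of $[L_j,U_j]$, tabulates the inner minimum of (12) in $O(\kappa n^2\log D)$ steps. The table has $O(\kappa n^2)$ intervals.

*Case 2. $j$ is a choice stage.* Write $V=V_{j-1}$ and $c=c_j$. Let $\pi(X)$ be the smallest integer minimizer of $V$ on $[X-c,X]$, so that

$$V_j(X)=f_j(X)+V(\pi(X)).$$

Let $E$ be the set of levels of balanced labels in $A_{j-1}$. It has $O(\kappa n)$ elements, and it contains $B_{j-1}$ and all valleys of $V$. A smallest minimizer strictly inside the window is a breakpoint or a valley. Therefore

$$\pi(X)\in E\cup\{X-c,\,X\}.\tag{13}$$

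Evaluate $V$ on $E$, and mark the points of $E\cup(E+c)$ that lie in $[L_j,U_j]$. The unmarked integers form $O(\kappa n)$ intervals $J$. On each of them the set $E\cap[X-c,X]$ is constant. If it is nonempty, let $e_J$ be the smallest minimizer of $V$ on it. One moving-window pass finds all $e_J$, and the corresponding minimizers for the marked points. By (13), any single value $\pi(X)$ can now be found with two evaluations of $V$. We do this for every marked point.

Within an interval $J$, neither $X$ nor $X-c$ is a breakpoint of stage $j-1$ or a valley of $V$. This has two consequences.

- Suppose that $X,X+1\in J$ and $\pi(X)=X$. Then $V(X-1)>V(X)$. Since $X$ is not a valley, $V(X+1)<V(X)$. Hence $\pi(X+1)=X+1$.
- Suppose that $X-1,X\in J$ and $\pi(X)=Y=X-c$. Then $V(Y)\le V(Y+1)$. Since $Y$ is not a valley, $V(Y-1)\le V(Y)$. Hence $\pi(X-1)=Y-1$.

So $J$ consists of three consecutive parts, possibly empty, on which $\pi(X)$ equals $X-c$, $e_J$ and $X$, in this order. Two bisections locate them. The table for $\pi$ has $O(\kappa n)$ intervals and is built with $O(\kappa n\log D)$ evaluations of $V$.

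In either case a stage takes $O(\kappa n^2\log(\kappa n)\log D)$ steps, including the root values and the construction of $A_j$. The tables also identify an optimal predecessor of each level, so an optimal path can be traced back.

**Theorem 2.** A chain problem with integer $c_j$ and integer breakpoints in $[0,D]$, $D\ge2$, can be solved in $O(\kappa n^3\log(\kappa n)\log D)$ steps. In particular, if demands and capacities are integers and $d_{1,T}\le D$, problem (1)–(5) can be solved in $O(T^3\log T\log D)$ steps.

### 5.3 A Cubic Lower Bound

For polynomially bounded demands, Theorem 2 is optimal up to a factor $O(\log^2T)$ in the following sense.

**Theorem 3.** Suppose an algorithm accesses the storage costs only by evaluating them, and returns an optimal solution of (1)–(5) with probability at least $2/3$. Then it needs $\Omega(T^3)$ evaluations in the worst case. This holds even for linear production costs, integer demands and capacities, and $d_{1,T}\le T^2$.

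*Proof.* It suffices to take $T=4m$ with $m\ge2$, since empty periods can be appended. Let $u_1=m^2$, with no other capacity. Let $p_1(x)=-Mx$ and $p_t(x)=Mx$ for $t>1$. For large $M$, every optimal integer schedule produces $m^2$ units in period 1 and nothing later. The remaining data, for $k=1,\dots,m$, are in Table 2.

**Table 2. The base instance for Theorem 3**

| Period $t$ | $d_t$ | $b_t$ | $h_t(I)$ |
|---|---|---|---|
| $k$ | $m$ | $(2k-1)m$ | $-I^2$ if $k=m$, otherwise $0$ |
| $m+k$ | $1$ | $2k-1-m$ | $0$ |
| $2m+k$ | $0$ | $0$ | $-I^2/m$ |
| $3m+k$ | $m$ | $-(2k-1)m$ | $0$ |

Let $\delta(I)$ be the distance from $I$ to the nearest multiple of $m$, and put $\varphi(I)=\delta(I)(m-\delta(I))$. The function $\delta$ obeys the triangle inequality. The function $z(m-z)$ vanishes at zero and is increasing and concave on $[0,m/2]$. Hence $\varphi(\alpha-\beta)\le\varphi(\alpha)+\varphi(\beta)$.

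Fix integers $\alpha=I_m$ and $\beta=I_{2m}$ in $[0,m^2]$ with $0\le\alpha-\beta\le m$. The least lost-sales costs are:

- $\alpha^2+\varphi(\alpha)$ in the first quarter, where $\alpha$ units are lost;
- $-\varphi(\alpha-\beta)$ in the second quarter, where $m-\alpha+\beta$ units are lost;
- $\beta^2+\varphi(\beta)-m^4$ in the last quarter, where $\beta$ units are sold.

Storage costs total $-\alpha^2-\beta^2$. Up to a constant, the cost is therefore

$$\varphi(\alpha)+\varphi(\beta)-\varphi(\alpha-\beta)\ge0,$$

with equality when $\alpha=m\lceil\beta/m\rceil$. So every integer $\beta\in[0,m^2]$ is carried through the third quarter by some optimal schedule.

For $t\in\{2m+1,\dots,3m\}$ and $\beta\in\{1,\dots,m^2\}$, form a perturbed instance by subtracting

$$\frac1m\Big(\frac14-(I-\beta)^2\Big)^2$$

from $h_t(I)$ on $|I-\beta|<1/2$. The new function is continuously differentiable, and on that interval its second derivative is $-(1+12(I-\beta)^2)/m$. It is therefore concave.

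The optimal value strictly decreases, so every optimal integer schedule now has $I_{2m}=\beta$. The same holds for every optimal schedule, because by concavity it is a convex combination of optimal extreme points.

These $m^3$ instances differ from the base instance on disjoint sets of queries. Fix the random choices of an algorithm that makes at most $N$ evaluations, and run it on the base instance. Its queries detect at most $N$ of the perturbations. On all the others it returns one and the same schedule, which is optimal for at most $m$ of them. Averaging over the instances and the random choices gives $(N+m)/m^3\ge2/3$. □

By (6), the theorem remains true for costs that are nonnegative and nondecreasing over the feasible range.

## 6. Lot-Sizing with Lost-Sales and Production Capacities

We now add constraints $x_t\le C_t$ to (1)–(5).

### 6.1 Linear Production Costs

Production with a linear cost and a capacity is a linear stage. A unit cost $a$ on $\Delta_j$ is absorbed by adding $aX$ to $f_j$ and $-aX$ to $f_{j-1}$; for $j=1$ the latter is only a constant. A convex piecewise linear cost is represented by one such stage per segment, with range $[0,d_{1,T}]$ for the intermediate levels. No interior breakpoint arises, so Theorems 1 and 2 apply with $\kappa=1$.

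**Corollary 1.** Let the production capacities be arbitrary, the storage costs concave, and the production costs convex piecewise linear with $N\ge T$ segments in total. With or without lost-sales, the problem can be solved in $O(N^4\log N)$ steps. If demands, capacities and segment lengths are integers and $d_{1,T}\le D$, then $O(N^3\log N\log D)$ steps suffice.

### 6.2 Fixed-Charge Production Costs

With setup costs, even a constant capacity makes the problem hard.

**Theorem 4.** Problem (1)–(5) with a constant production capacity is NP-hard. This holds even if storage is unlimited, production costs are fixed-charge, all costs are nonnegative, and each $h_t$ is nondecreasing and concave with at most two linear pieces.

*Proof.* We reduce from Subset Sum (Karp 1972). Given positive integers $a_1,\dots,a_m$ with sum $S$, the question is whether some subset sums to a given positive integer $\tau\le S$. Put

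$$H=2S,\qquad C=10H,\qquad T=5m+1,\qquad M=2TC+1.$$

The production capacity is $C$ in every period. There is a block of five periods for each item, followed by one period with demand $\tau$.

Consider the block of an item $a$, and number its periods $1,\dots,5$. Their demands are

$$0,\quad5H,\quad5H,\quad5H-a,\quad15H.$$

Let $\xi_t=1$ if $x_t>0$, and $\xi_t=0$ otherwise. The cost of the block is

$$g=M\Pi+(12H-a-1)\xi_1+8H\xi_3+\xi_5-|I_1-5H|-|I_4-12H|,$$

where

$$\Pi=\sum_{t\in\{1,3,5\}}(C\xi_t-x_t)+x_2+(C-x_4)+y_3+y_5\ge0.$$

Each absolute value is at most $TC$, so $g\ge1-M$ in every schedule.

*Claim.* Suppose an integer schedule enters the block with stock $r\in[0,S-a]$. Then $g\ge0$. If $g=0$, the block ends with stock $r$ or $r+a$, and both outcomes are attainable with $g=0$.

If $\Pi\ge1$, then $g\ge1$. So assume $\Pi=0$. Let $z\le10H-a$ be the total sales in periods 2 and 4. Then

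$$I_1=r+10H\xi_1,\qquad I_4=r+10H(\xi_1+\xi_3)+5H-z,\qquad I_5=I_4+10H\xi_5-15H.$$

Since $I_3\ge0$ and $r<5H$, we have $\xi_1+\xi_3\ge1$. Note also that $a+1+2r\le H$.

*Case 1. $\xi_1=\xi_3=1$.* Here $0\le I_4-12H\le r+13H$. Hence $g\ge2H-a-1-2r>0$.

*Case 2. $\xi_1=1$ and $\xi_3=0$.* Here

$$g=7H-a-1-r+\xi_5-|r+3H-z|.$$

If $z\le r+3H$, then $g\ge4H-a-1-2r>0$. Otherwise $I_5\ge0$ forces $\xi_5=1$, and $g=10H-a-z\ge0$. Equality means that demands 2 and 4 are both fulfilled. This is feasible, with inventories $r+10H,\ r+5H,\ r,\ r+5H+a,\ r+a$.

*Case 3. $\xi_1=0$ and $\xi_3=1$.* At most $r$ units are sold in period 2, so $z\le r+5H$. Here

$$g=3H+r+\xi_5-|r+3H-z|.$$

If $z>r+3H$, then $g\ge H$. Otherwise $g=z+\xi_5$, which vanishes only for $z=\xi_5=0$. This is feasible, with inventories $r,\ r,\ r+5H,\ r+15H,\ r$. The claim follows.

Let $g_i$ be the cost of block $i$, and put $g_{m+1}=x_T+y_T$. The objective is

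$$Z=\sum_{i=1}^{m+1}M^{m+1-i}g_i.$$

If some subset sums to $\tau$, the claim gives a schedule with $Z=0$.

Conversely, suppose that the optimum is at most zero, and take an optimal integer schedule. Suppose some $g_i$ is nonzero, and let $i$ be the first such index. By the claim, the stock left by the earlier blocks is a subset sum of $a_1,\dots,a_{i-1}$. Hence $g_i\ge1$, by the claim if $i\le m$ and trivially if $i=m+1$. Then

$$Z\ge M^{m+1-i}-(M-1)\sum_{k>i}M^{m+1-k}=1,$$

a contradiction. So all $g_i$ vanish, and $\tau=I_{T-1}$ is a subset sum.

Up to a constant, $Z$ has the form (1) with nonnegative setup costs and two-piece concave storage costs that vanish at zero. Adding a large multiple of (6) makes all marginal costs nonnegative. All numbers have polynomial length. □

The hardness is in the weak sense, since dynamic programming over integer stock levels is pseudopolynomial. Each of its four ingredients is needed. The problem of Theorem 4 becomes polynomial without the capacity (Theorem 1), without setup costs (Corollary 1), without lost-sales (Florian and Klein 1971), or with linear storage costs (Geunes et al. 2006).

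## 7. Conclusion

Concave storage costs destroy the ranking of demands, but the partial schedules that must branch remain nested. This gives a strongly polynomial algorithm when production is uncapacitated or has linear costs. For polynomially bounded integer demands, it determines the number of steps needed in the evaluation model up to logarithmic factors. Setup costs together with a constant production capacity make the problem NP-hard.

Two questions remain. For arbitrary real quantities, there is a gap between $\Omega(T^3)$ and $O(T^4\log T)$. In addition, the lower bound does not apply to explicitly given storage costs with few linear pieces, for which faster algorithms may exist.

## Appendix A. Proofs

**Proof of Lemma 1.** The order can fail only if $P$ has a high child, $Q$ has a low child, and $X(Q)\le X(P)+c_j$. Test (8) for $P$ then gives $v(Q)\ge v(P)$. Test (7) for $Q$ gives $v(P)>v(Q)$, a contradiction.

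Two children of one label differ by $c_j>0$, and no remaining child lies at a breakpoint. By induction, the levels in each list are distinct. □

**Proof of Lemma 2.** Start with the root at $X_s$. Suppose that $P_s,\dots,P_{k-1}$ exist as claimed, where $k\le j$. The level $X_k$ is feasible and is not a breakpoint, so it is enough to show that Step 1 gives $P_{k-1}$ a child there. Its cost will be $V_{k-1}(X_{k-1})+f_k(X_k)=V_k(X_k)$. If $k$ is not a choice stage, then $\Delta_k=0$ and the child exists. So let $k$ be a choice stage.

First let $\Delta_k=0$. A label $Q$ satisfying (7) would give a path to $X_k$ that costs no more and is lower at stage $k-1$. This is impossible, since $X_0,\dots,X_k$ is canonical.

Now let $P_i$ be a high child, with $s<i<k$. Lower $X_i,\dots,X_{k-1}$ by a small $\varepsilon>0$. The increments at $i$ and $k$ become $c_i-\varepsilon$ and $\varepsilon$, so the result is a path. By Property 1(a) and (10),

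$$0<g(-\varepsilon)\le-\varepsilon\sum_{\ell=i}^{k-1}\sigma^+(P_\ell).$$

By (9), $\lambda(P_{k-1})<0$. Hence the low child is created.

Next let $\Delta_k=c_k$. A label satisfying (8) would give a strictly cheaper path to $X_k$, so there is none. Let $P_i$ be a low child, with $s<i<k$. Raising $X_i,\dots,X_{k-1}$ by a small $\varepsilon$ gives increments $\varepsilon$ and $c_k-\varepsilon$, and again a path. Therefore

$$0\le g(\varepsilon)\le\varepsilon\sum_{\ell=i}^{k-1}\sigma^-(P_\ell).$$

Thus $\mu(P_{k-1})\ge0$, and the high child is created. □

**Proof of Lemma 3.** Sort the balanced labels of $A_j$ by level. Consider an interior breakpoint $\beta$ of a stage $k\le j$. By Lemma 1, the labels with a stage-$k$ ancestor below $\beta$ all precede those with a stage-$k$ ancestor above $\beta$. If both kinds occur, cut the sequence once so as to separate them. Doing this for every interior breakpoint leaves at most $\kappa$ groups.

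Let $P$, $Q$ and $i$ be as in the lemma, and suppose that $P_i$ is high while $Q_i$ is low. Then $P_i\ne Q_i$. Since parents are unique, $P_k\ne Q_k$ for $i\le k\le j$, and Lemma 1 gives $X(P_k)<X(Q_k)$. These two levels lie in the same piece, because otherwise a cut would separate $P$ from $Q$. By (9) and (11),

$$0>\lambda(P)\ge\sum_{k=i}^j\sigma^+(P_k)\ge\sum_{k=i}^j\sigma^-(Q_k)\ge\mu(Q)\ge0.$$

This contradiction proves the first assertion.

We now count pairs $(P,Q)$ that are consecutive within a group, with $P$ below $Q$.

*Pairs with the same root.* Let $i$ be the first stage with $P_i\ne Q_i$. Then $P_i$ is the low child and $Q_i$ the high child of a common parent. Charge the pair to $i$. Suppose a later pair $(P',Q')$ of the same group were also charged to $i$. Then $Q_i$ is high and $P'_i$ is low, so $Q\ne P'$ and $Q$ precedes $P'$. This contradicts the first assertion. Each group therefore has at most $n$ such pairs.

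*Pairs with different roots.* Suppose the root of $Q$ is at a stage $s$ no earlier than that of $P$. Then $P_s$ exists and differs from this root, so it lies strictly below it. By Lemma 1, $P$ lies below all descendants of this root in $A_j$. Hence $Q$ is the first balanced label with its root. In the opposite case, $P$ is the last balanced label with its root. There are thus at most $2|R|$ such pairs in total.

The number of balanced labels is the number of groups plus the number of pairs. It is at most

$$\kappa+\kappa n+2|R|=O(\kappa n),$$

since $|R|\le2n+\kappa$. Finally, $|A_j|-|A_{j-1}|$ is at most the number of balanced labels in $A_{j-1}$ plus the number of roots at stage $j$. Summing over the stages gives $|A_j|=O(\kappa n^2)$. □

**Proof of Property 2.** Let $W$ be a segment of the canonical path in which nothing is produced. It is cheapest among the production-free segments with the same two ends. Let $W'$ be another cheapest one.

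Bounds on levels and on differences of levels are preserved by componentwise minima and maxima. So $W\wedge W'$ and $W\vee W'$ are also production-free segments with these ends. At every stage they use the same two levels as $W$ and $W'$, so their costs have the same sum. Both are therefore cheapest.

Substituting $W\wedge W'$ for $W$ gives a cheapest path that is nowhere higher than the canonical one. It must be the canonical path itself, so $W\le W'$ componentwise. It follows that $W$ is canonical in the production-free chain started at either of its ends.

Now let $s<t$ be consecutive stages at which the canonical path is at a breakpoint. By Property 1, at most one of $\Delta_{s+1},\dots,\Delta_t$ is free. Let $i$ be its stage, or put $i=t$ if there is none. The segments $X_s,\dots,X_{i-1}$ and $X_t,X_{t-1},\dots,X_i$ have only tight increments, so they are production-free. They are therefore canonical in the forward chain from $X_s$ and the backward chain from $X_t$, respectively. Their increments are tight in those chains as well, and neither segment meets a breakpoint after its start. By Lemma 2, all their levels are generated. □

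**Proof of Property 3.** Let $X_0,\dots,X_j=Y$ be the canonical path to a valley, and let $s<j$ be its last stage at a breakpoint. For $s<i\le j$, let $g_i(\varepsilon)$ be the change in cost when $\varepsilon$ is added to $X_i,\dots,X_j$.

The path and the breakpoints are integer, so for $|\varepsilon|\le1$ these levels stay in their pieces. The only increment that changes is $\Delta_i$. Since $Y$ is a valley, $g_i(-1)>0$ if the downward unit shift is feasible, and $g_i(1)\ge0$ if the upward one is.

If $\Delta_i$ were free, integrality would make both shifts feasible. The function $g_i$ would then be concave on $[-1,1]$, giving $g_i(-1)+g_i(1)\le0$, a contradiction. So all increments after $s$ are tight, and Lemma 2 gives a label $P$ that follows the path.

If $P_i$ is a high child, the downward shift is feasible, and (10) gives

$$0<g_i(-1)\le-\sum_{k=i}^j\sigma^+(P_k).$$

If $P_i$ is a low child, the upward shift is feasible, and

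$$0\le g_i(1)\le\sum_{k=i}^j\sigma^-(P_k).$$

By (9), $\lambda(P)<0\le\mu(P)$. □

## Appendix B. Computation of the Production Envelope

**Proof of Lemma 4.** We follow the stack method of Galil and Giancarlo (1989). Write $w_i(X)=v_i+q(X-Y_i)$ for $X\ge Y_i$. For $k<i$, concavity makes $w_i-w_k$ nondecreasing on $X\ge Y_i$. The same then holds for

$$w_i-\min_{k<i}w_k=\max_{k<i}\,(w_i-w_k).$$

Hence $w_i$ improves on the earlier functions on an initial segment of $\{X\in\Gamma:X\ge Y_i\}$.

Insert the functions in the order $i=1,\dots,a$. Keep the intervals of the current envelope on a stack, with the leftmost on top. The function $w_1$ starts with a single interval. To insert $w_i$, locate $Y_i$ in $\Gamma$ by bisection and output the part of the envelope below $Y_i$, which is now final. Then pop intervals as long as $w_i$ is better at the right end of the top interval. One bisection in the next interval, if there is one, finds where $w_i$ stops being better. Trim that interval and push the segment won by $w_i$, if it is nonempty.

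Each insertion creates at most two intervals and uses at most two bisections. Each interval leaves the stack once. The total is $O(a\log(N+1))$ steps. □
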